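\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of Asymptotic Normality for an LM Type\\
Specification Test in Semiparametric Panel Data Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the series-based LM type
statistic of \citet{korolev_a} for fixed effects panel data models is
asymptotically standard normal under the null. I condition on the regressors
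and standardize the score by its exact conditional variance. The normal limit
then follows from Lindeberg's replacement argument, with no limit theorem for
$U$-statistics or martingales. A single bound on the leverages controls both
the replacement error and the variance estimator. The same argument covers the
heteroskedastic and homoskedastic statistics. It also shows that two of the five
original rate conditions, and the high level condition on the variance
estimator, can be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

A regression model can be checked by adding series terms to it and testing their
joint significance. For the test to detect general alternatives, the number of
added terms must increase with the sample size, and the statistic must be
recentered and rescaled. \citet{hong_white} and \citet{din} study such tests for
parametric null models, and \citet{gupta} and \citet{korolev_b} study them for
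semiparametric ones. The main result of \citet{korolev_a}, his Theorem~1,
establishes the null distribution in semiparametric panel data models with fixed
effects.

The proof of that theorem is long for three reasons. First, it replaces the
residualized test regressors with the unresidualized ones. This creates
remainder terms and calls for a high level assumption that two variance
estimators are close. Second, it splits the leading quadratic form into diagonal
and off-diagonal parts and verifies the conditions of the $U$-statistic central
limit theorem of \citet{hall} for the latter. Third, it links the variance
estimator to its population counterpart through three intermediate matrices,
using lemmas from \citet{korolev_b}. That cross-sectional paper, in its November
2019 version, needs no high level assumption and fewer rate conditions. However,
it requires moments of order above four and relies on a martingale central limit
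theorem, as does the general treatment of quadratic forms in \citet{peng_schick}.

In this paper I avoid all three steps. First, I condition on the regressors. The
residualized regressors are then constants, so they need not be replaced. Up to
a bias term, the score is exactly a sum of independent vectors, and I scale it
to have identity variance.

Second, I do not expand the square. A smooth, compactly supported function of
$(\|x\|^2-r)/\sqrt{2r}$ has third directional derivatives that are bounded
uniformly in the dimension $r$. Hence the textbook proof of Lyapunov's central
limit theorem applies to it, and the squared norm of the score can be compared
directly with a $\chi^2(r)$ variable.

Third, I view the square root of the estimated variance, in any given direction,
as a seminorm of the residual vector. The triangle inequality then removes the
estimation error, and one mean square calculation handles what is left.

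The tools are not new. The replacement method is due to \citet{lindeberg}. It has
been applied to norms of sums of growing dimension by \citet{xu},
\citet{pouzo}, and \citet{spokoiny_zhilova}. Lemma~\ref{lem:clt} below is a
qualitative version of the dimension-free bounds for Euclidean balls in
\citet{bentkus03,bentkus05}; I prove it directly because this takes only a few
lines. The bound on the sample Gram matrix is that of \citet{newey}, and the use
of the projection property to separate bias from estimation variance is
Korolev's. Conditioning on the design and working with projection matrices is
standard with many regressors; see \citet{anatolyev_solvsten}, \citet{kolesar},
and \citet{sunada}, who analyze leave-out and cross-fit statistics. My
contribution is to combine these tools into a short proof for the panel LM
statistic. The only limit theorem it takes as given is the scalar central limit
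theorem for i.i.d.\ variables.

Section~\ref{sec:model} sets up the model and the statistics.
Section~\ref{sec:theory} states and discusses the theorem, and
Section~\ref{sec:conclusion} concludes. The complete proof is in
Appendix~\ref{app:proofs}.

\section{The Model and Test}\label{sec:model}

I follow the notation of \citet{korolev_a}. For $i=1,\dots,n$ and $t=1,\dots,T$,
with $T$ fixed,
\[
Y_{it}=g(X_{it})+\mu_i+\varepsilon_{it},\qquad E[\varepsilon_{it}\mid X_i,\mu_i]=0,
\]
where $X_i$ collects $X_{i1},\dots,X_{iT}$. The null hypothesis $H_0$ states that
$g(X_{it})=f(X_{it},\theta_0,h_0)$ almost surely, for a known $f$, some
finite-dimensional $\theta_0$, and some vector of functions $h_0$.

\subsection{Series Estimators}

The null model is approximated with $m_n\ge1$ series terms
$W_{it}=W^{m_n}(X_{it})$, leaving the error
$R_{it}=f(X_{it},\theta_0,h_0)-W_{it}'\beta_1$. Another $r_n$ terms
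$Z_{it}=Z^{r_n}(X_{it})$ describe departures from it. Let
$P_{it}=(W_{it}',Z_{it}')'$ and $k_n=m_n+r_n$.

Let $D$ be the matrix of either the within transformation or first differencing.
For any variable $A_{it}$, the block $A_i$ has rows $A_{it}'$, the transformed
block is $\hat A_i=DA_i$, and $\hat A$ stacks these blocks over $i$. A subscript
$i$ on any stacked vector or matrix selects the rows of individual $i$. Write
$H_W$, $H_Z$, and $H_P$ for the orthogonal projections onto the column spaces of
$\hat W$, $\hat Z$, and $\hat P$, and let $M=I-H_W$. Because $D$ removes $\mu_i$,
under $H_0$ the restricted residuals are
\begin{equation}\label{eq:resid}
\tilde e=M\hat Y=M(\hat\varepsilon+\hat R).
\end{equation}

\subsection{Test Statistic}

With $\tilde Z=M\hat Z$ and $\tilde\Sigma_T=n^{-1}\sum_i\tilde e_i\tilde e_i'$,
the heteroskedasticity robust and homoskedastic statistics are
\begin{align*}
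\xi_{HC}&=\tilde e'\tilde Z\Big(\sum_{i=1}^n\tilde Z_i'\tilde e_i\tilde e_i'\tilde Z_i\Big)^{-1}\tilde Z'\tilde e,
& t_{HC}&=\frac{\xi_{HC}-r_n}{\sqrt{2r_n}},\\
\xi&=\tilde e'\tilde Z\Big(\sum_{i=1}^n\tilde Z_i'\tilde\Sigma_T\tilde Z_i\Big)^{-1}\tilde Z'\tilde e,
& t&=\frac{\xi-r_n}{\sqrt{2r_n}}.
\end{align*}
The proof shows that the inverses exist with probability approaching one
(w.p.a.~1). Both statistics depend on $\hat W$ and $\tilde Z$ only through their
column spaces.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Behavior of the Test Statistic under the Null}

Below, $\|A\|=[\tr(A'A)]^{1/2}$, and $A\preceq B$ means that $B-A$ is positive
semidefinite. The letters $c$ and $C$ denote positive constants that do not
depend on $n$ or on the data and may change from line to line. Let
$\Sigma_i=E[\hat\varepsilon_i\hat\varepsilon_i'\mid X_i]$, and let
$Z_i^\circ=\hat Z_i-\hat W_iE[\hat W_i'\hat W_i]^{-1}E[\hat W_i'\hat Z_i]$ be the
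population analog of $\tilde Z_i$.

\begin{assumption}\label{as:iid}
The pairs $(Y_i,X_i)$ are i.i.d.\ across $i$.
\end{assumption}

\begin{assumption}\label{as:errors}
(a) $E[\|\hat\varepsilon_i\|^4\mid X_i]\le C$, so that also $\Sigma_i\preceq CI$.

(b) $y'\Sigma_iy\ge c\|y\|^2$ for all $y$ in the column space of $D$ or, more
generally,
\begin{equation}\label{eq:nondeg}
E[Z_i^{\circ\prime}\Sigma_iZ_i^\circ]\succeq c\,E[Z_i^{\circ\prime}Z_i^\circ].
\end{equation}
\end{assumption}

\begin{assumption}\label{as:basis}
For each $n$ there are nonsingular matrices $B_1$ and $B_2$ such that
$\bar Z_{it}=B_2\hat Z_{it}$ and $\bar P_{it}=((B_1\hat W_{it})',\bar Z_{it}')'$
satisfy $\|\bar Z_{it}\|\le\zeta(r_n)$, $\|\bar P_{it}\|\le\zeta(k_n)$, and
$E[\bar P_{it}\bar P_{it}']\succeq cI$, where $\zeta(\cdot)$ is a sequence of
constants.
\end{assumption}

\begin{assumption}\label{as:approx}
For some $\alpha>0$ and $\beta_1\in\mathbb R^{m_n}$,
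$\sup_x|f(x,\theta_0,h_0)-W^{m_n}(x)'\beta_1|=O(m_n^{-\alpha})$, the supremum
being over the support of the regressors.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that $H_0$ and Assumptions~\ref{as:iid}--\ref{as:approx} hold, that
$r_n\to\infty$, and that
\begin{align}
\zeta(r_n)r_n/n^{1/2}&\to0,\label{eq:rate1}\\
\zeta(k_n)m_n^{1/2}k_n^{1/2}/n^{1/2}&\to0,\label{eq:rate2}\\
nm_n^{-2\alpha}/r_n^{1/2}&\to0.\label{eq:rate3}
\end{align}
Then $t_{HC}\overset{d}{\to}N(0,1)$. If $\Sigma_i$ does not depend on $X_i$, then
also $t\overset{d}{\to}N(0,1)$.
\end{theorem}

\subsection{Comparison with the Original Statement}

Theorem~\ref{thm:main} contains Theorem~1 of \citet{korolev_a}. Conditions
\eqref{eq:rate1}--\eqref{eq:rate3} are three of his five rate conditions. I do
not use the other two,
\[
(m_n/n+m_n^{-2\alpha})\zeta(r_n)^2r_n^{1/2}\to0
\quad\text{and}\quad \zeta(r_n)^2/n^{1/2}\to0,
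\]
or the compactness of the support. Nor do I use his assumption that the variance
estimators built from $\tilde Z$ and from $\hat Z$ differ by $o_p(r_n^{-1/2})$.
His moment conditions are stated for $Y_i-E[Y_i\mid X_i]$. Since $D$ maps this
vector to $\hat\varepsilon_i$, they imply Assumption~\ref{as:errors}(a), and his
homoskedasticity condition implies mine.

\begin{remark}
Two conditions that I spell out are implicit in the original. The first is
$r_n\to\infty$, which appears there in the discussion of the statistic. It is
necessary, because both normalized statistics are at least $-\sqrt{r_n/2}$. The
second is Assumption~\ref{as:errors}(b). The original assumes that the
conditional error variance is ``bounded,'' and its Lemma~A.5 concludes from this
that the eigenvalues of $\Omega=E[\hat Z_i'\Sigma_i\hat Z_i]$ are bounded away
from zero, after the series terms have been orthonormalized. Some lower bound is
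indispensable, since the statistics are undefined when $\hat\varepsilon=\hat R=0$.
A lower bound on the eigenvalues of the conditional error variance gives the
first form of Assumption~\ref{as:errors}(b). The lower bound on $\Omega$ itself
is exactly \eqref{eq:nondeg}. Thus both readings are covered.
\end{remark}

The role of the rate conditions is easy to describe. Define the leverage of
individual $i$ as
\[
p_i=\tr\big[\hat P_i(\hat P'\hat P)^{-1}\hat P_i'\big],
\]
the trace of the $i$th diagonal block of $H_P$. Conditions \eqref{eq:rate1} and
\eqref{eq:rate2} make $\max_ip_i$ and $\sum_ip_i^2$ small relative to $1/r_n$.
The Lyapunov ratio of the score is at most of order $(r_n\sum_ip_i^2)^{1/2}$.
Apart from bias, the error in the variance estimator, multiplied by $\sqrt{r_n}$,
is at most of the same order. Condition \eqref{eq:rate3} takes care of the bias.

\section{Conclusion}\label{sec:conclusion}

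Given the regressors, the panel LM statistic is the squared norm of a sum of
independent vectors with identity variance, up to errors that are small relative
to $\sqrt{r_n}$. Its null distribution therefore follows from the classical
replacement argument and a bound on the leverages. The proof uses the panel
structure only through independence across individuals and the bounded number of
periods. It uses the series structure only through the leverages and the size of
the approximation error.

\appendix
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Proofs}\label{app:proofs}

I drop the subscript $n$ from $m_n$, $r_n$, and $k_n$, and write
$V=\sum_i\tilde Z_i'\Sigma_i\tilde Z_i$. The two lemmas used in the proof are
stated and proved in Section~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1. Condition on the regressors and standardize.}

By Lemma~\ref{lem:design}, there are events $\mathcal A_n$, determined by
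$X_1,\dots,X_n$ and with probability tending to one, on which $\hat P$ has full
column rank and, uniformly,
\begin{equation}\label{eq:design}
\max_ip_i=o(1/r),\qquad \sum_ip_i^2=o(1/r),\qquad V\succeq c\tilde Z'\tilde Z.
\end{equation}
It is enough to prove the theorem conditionally on the regressors, along an
arbitrary sequence of their values in $\mathcal A_n$. Indeed, the conditional
distribution functions then converge, at each point, uniformly over
$\mathcal A_n$, and can be integrated. So for the rest of this proof the
regressors are constants, and the $\hat\varepsilon_i$ are independent with mean
zero, variance $\Sigma_i$, and bounded fourth moments. By
Assumption~\ref{as:approx} and \eqref{eq:rate3}, $\|\hat R\|^2=o(\sqrt r)$.

The matrix $V$ is positive definite because $\tilde Z$ has full column rank. Let
$U=\tilde ZV^{-1/2}$. Then $\sum_iU_i'\Sigma_iU_i=I_r$ and $U'U\preceq CI_r$. The
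columns of $U$ lie in the column space of $\hat P$, so $UU'\preceq CH_P$. Taking
traces,
\begin{equation}\label{eq:U}
\|U_i\|^2\le Cp_i,\qquad \sum_i\|U_i\|^2\le Cr.
\end{equation}
Since $MU=U$, \eqref{eq:resid} shows that the standardized score is
$s=U'\tilde e=U'\hat\varepsilon+U'\hat R$. Each of $\xi_{HC}$ and $\xi$ equals
$s'\Gamma(\tilde e)^{-1}s$, where $\Gamma(x)=\sum_j\Gamma_j(x_j)$ and
\[
\Gamma_j(y)=U_j'yy'U_j\quad\text{for }\xi_{HC},\qquad
\Gamma_j(y)=\frac1n\sum_iU_i'yy'U_i\quad\text{for }\xi.
\]

\medskip\noindent\emph{Step 2. Find the limit of the score.}

The vector $S=U'\hat\varepsilon=\sum_iU_i'\hat\varepsilon_i$ is a sum of
independent mean zero terms and has variance $I_r$. By \eqref{eq:U}, the
Cauchy--Schwarz inequality, and \eqref{eq:design},
\[
\sum_iE\|U_i'\hat\varepsilon_i\|^3\le C\sum_i\|U_i\|\,p_i
\le C\Big(r\sum_ip_i^2\Big)^{1/2}\to0.
\]
Lemma~\ref{lem:clt} gives $(\|S\|^2-r)/\sqrt{2r}\overset{d}{\to}N(0,1)$. The
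nonrandom vector $\delta=U'\hat R$ satisfies
$E(\delta'S)^2=\|\delta\|^2\le C\|\hat R\|^2=o(\sqrt r)$. Therefore
$\|s\|^2=\|S\|^2+2\delta'S+\|\delta\|^2=\|S\|^2+o_p(\sqrt r)$, and
\begin{equation}\label{eq:score}
\frac{\|s\|^2-r}{\sqrt{2r}}\overset{d}{\to}N(0,1).
\end{equation}

\medskip\noindent\emph{Step 3. Show that the variance estimator is close to the identity.}

Let $w_j=p_j$ for $\xi_{HC}$, and let $w_j=n^{-1}\sum_ip_i$ for $\xi$. In both
cases $\|\Gamma_j(y)\|\le Cw_j\|y\|^2$ by \eqref{eq:U}. Averaging increases
neither a maximum nor a sum of squares, so $\max_jw_j$ and $\sum_jw_j^2$ are
$o(1/r)$. In both cases also $E\Gamma(\hat\varepsilon)=I_r$. For $\xi$ this
holds because the $\Sigma_i$ are all equal.

Write $\tilde e=\eta-d$, where $\eta=\hat\varepsilon+b$, $b=M\hat R$, and
$d=H_W\hat\varepsilon$. The vector $b$ is nonrandom, with
\[
\rho:=\sum_jw_j\|b_j\|^2\le\|\hat R\|^2\max_jw_j=o(r^{-1/2}).
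\]
The matrices $\Gamma_j(\eta_j)$ are independent, and
$E\Gamma(\eta)=I_r+\Gamma(b)$. Adding the squared bias and the variance,
\[
E\|\Gamma(\eta)-I_r\|^2\le\|\Gamma(b)\|^2+C\sum_jw_j^2(1+\|b_j\|^4)
\le C\rho^2+C\sum_jw_j^2=o(1/r).
\]
Next, $\Var(d)\preceq CH_W\preceq CH_P$, so $E\|d_j\|^2\le Cp_j$ and
\[
E\|\Gamma(d)\|\le C\sum_jw_jp_j\le C\sum_j(w_j^2+p_j^2)=o(1/r).
\]
For a unit vector $a$, the function $x\mapsto a'\Gamma(x)a$ is a nonnegative
quadratic form, so its square root is a seminorm. The triangle inequality and
the bound $|\sqrt u-1|\le|u-1|$ for $u\ge0$ give
\[
\sup_{\|a\|=1}\Big|\sqrt{a'\Gamma(\tilde e)a}-1\Big|
\le\|\Gamma(\eta)-I_r\|+\|\Gamma(d)\|^{1/2}=o_p(r^{-1/2}).
\]
Thus the smallest and largest eigenvalues of $\Gamma(\tilde e)$ are both
$1+o_p(r^{-1/2})$. Since $\|s\|^2=O_p(r)$ by \eqref{eq:score},
\[
s'\Gamma(\tilde e)^{-1}s=\|s\|^2\big(1+o_p(r^{-1/2})\big)=\|s\|^2+o_p(\sqrt r).
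\]
Together with \eqref{eq:score}, this proves both claims. \qed

\subsection{Auxiliary Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:design}
Under Assumptions~\ref{as:iid}--\ref{as:basis} and conditions \eqref{eq:rate1}
and \eqref{eq:rate2}, there is a nonrandom sequence $\gamma_n\to0$ such that,
w.p.a.~1, $\hat P$ has full column rank, $r\max_ip_i\le\gamma_n$,
$r\sum_ip_i^2\le\gamma_n$, and $V\succeq c\tilde Z'\tilde Z$.
\end{lemma}

\begin{proof}
The claims and \eqref{eq:nondeg} are invariant to $B_1$ and $B_2$, so take both
to be identity matrices. Then $Q=E[\hat P_i'\hat P_i]\succeq cI$. Let
$G=\hat PL$, where $L$ is upper triangular and $L'QL=I_k$. We have
$E[G_i'G_i]=I_k$ and $\|G_i\|^2=\tr(\hat P_iQ^{-1}\hat P_i')\le C\zeta(k)^2$.
By \eqref{eq:rate2},
\begin{equation}\label{eq:gram}
E\|G'G/n-I_k\|^2\le E\|G_1\|^4/n\le C\zeta(k)^2k/n\to0.
\end{equation}
So w.p.a.~1 the eigenvalues of $G'G/n$ lie in $[1/2,3/2]$. On this event
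$\hat P'\hat P\succeq nQ/2\succeq cnI$, and the submatrix $\hat Z'\hat Z$ obeys
the same lower bound $cnI$.

Let $z_i$ be the trace of the $i$th diagonal block of $H_Z$. The lower bounds
give $p_i\le C\zeta(k)^2/n$ and $z_i\le C\zeta(r)^2/n$. Moreover,
$0\le z_i\le p_i$, $\sum_iz_i=r$, and $\sum_i(p_i-z_i)=m$. Hence
\[
r\max_ip_i\le\frac{C\zeta(k)^2r}{n},\qquad
r\sum_ip_i^2\le2r\sum_i\big[z_i^2+(p_i-z_i)^2\big]
\le C\,\frac{\zeta(r)^2r^2+\zeta(k)^2mr}{n}.
\]
Both bounds tend to zero by \eqref{eq:rate1} and \eqref{eq:rate2}.

The columns of $\tilde Z_i$ lie in the column space of $D$. So the first form of
Assumption~\ref{as:errors}(b) gives $V\succeq c\tilde Z'\tilde Z$ immediately.

It remains to treat the more general form \eqref{eq:nondeg}. Partition
$G=(J,K)$ after column $m$. Then $J$ has the same column space as $\hat W$, and
$K_i=Z_i^\circ L_2$ and $MK=\tilde ZL_2$, where $L_2$ is the nonsingular lower
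right block of $L$. Condition \eqref{eq:nondeg} reads
$E[K_i'\Sigma_iK_i]\succeq cI_r$. Let $\Lambda$ be block diagonal with blocks
$\Sigma_i$. The calculation in \eqref{eq:gram} gives
$\|K'\Lambda K/n-E[K_i'\Sigma_iK_i]\|=o_p(1)$ and, w.p.a.~1,
$\|H_WK\|^2\le2\|J'K\|^2/n=o_p(n)$. Uniformly over unit vectors $a$, therefore,
\[
\|\Lambda^{1/2}MKa\|\ge\|\Lambda^{1/2}Ka\|-C\|H_WK\|\ge\sqrt n\,\big(\sqrt c-o_p(1)\big),
\]
while $\|MKa\|^2\le3n/2$ w.p.a.~1. Thus
$V=\tilde Z'\Lambda\tilde Z\succeq(c/2)\tilde Z'\tilde Z$ w.p.a.~1.
\end{proof}

\begin{lemma}\label{lem:clt}
For each $n$, let $v_1,\dots,v_n$ be independent mean zero vectors in
$\mathbb R^r$ with $\sum_i\Var(v_i)=I_r$. If $r\to\infty$ and
$\sum_iE\|v_i\|^3\to0$, then
$(\|\sum_iv_i\|^2-r)/\sqrt{2r}\overset{d}{\to}N(0,1)$.
\end{lemma}

\begin{proof}
Fix a smooth function $\phi$ that vanishes outside $[-A,A]$, and let
$F(x)=\phi\big((\|x\|^2-r)/\sqrt{2r}\big)$. For a unit vector $u$, put
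$q(\tau)=(\|x+\tau u\|^2-r)/\sqrt{2r}$. In the next display and sentence, primes
denote derivatives:
\[
\frac{d^3}{d\tau^3}F(x+\tau u)=\phi'''(q)\,(q')^3+3\phi''(q)\,q'q''.
\]
This vanishes unless $|q|\le A$, and in that case
$(q')^2\le2\|x+\tau u\|^2/r\le2+3A$ and $q''=\sqrt{2/r}$. So the third
directional derivatives of $F$ are bounded by a constant that depends only on
$\phi$. By Taylor's theorem, for all $x$, $y$, and $r$,
\begin{equation}\label{eq:taylor}
\big|F(x+y)-F(x)-y'\nabla F(x)-\tfrac12y'\nabla^2F(x)y\big|\le C_\phi\|y\|^3.
\end{equation}

Let $g_i\sim N(0,\Var(v_i))$ be independent of each other and of the $v_j$. The
Gaussian bound $E\|g_i\|^4\le3(E\|g_i\|^2)^2$ and Jensen's inequality give
$E\|g_i\|^3\le3(E\|v_i\|^2)^{3/2}\le3E\|v_i\|^3$. Apply \eqref{eq:taylor} at
$x=\sum_{j<i}g_j+\sum_{j>i}v_j$, once with $y=v_i$ and once with $y=g_i$. These
two vectors are independent of $x$ and have the same first two moments, so
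$|EF(x+v_i)-EF(x+g_i)|\le4C_\phi E\|v_i\|^3$. The differences telescope, and
\[
\Big|EF\Big(\sum_iv_i\Big)-EF\Big(\sum_ig_i\Big)\Big|\le4C_\phi\sum_iE\|v_i\|^3\to0.
\]
Finally, $\|\sum_ig_i\|^2$ is $\chi^2(r)$, so $EF(\sum_ig_i)\to E\phi(N(0,1))$ by
the scalar central limit theorem. Convergence to this limit for every smooth,
compactly supported $\phi$ implies convergence in distribution.
\end{proof}

\end{document}
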